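\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xhat}{\hat x_\nu^\delta}

\title{On $\ell^1$-regularization without weak$^*$ continuity\\ of the forward operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gerth and Hofmann proved convergence rates for $\ell^1$-regularization when the
forward operator is injective and weak$^*$-to-weak$^*$ continuous. We remove the
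continuity assumption and all assumptions on the image space by letting the
penalty carry two weights, with a switching index chosen from the data. Rates of
the same form then hold at every solution in $\ell^1$ for every operator that
admits any convergent reconstruction method. For operators covered by the earlier
theorem, the weights can turn a logarithmic rate into a H\"older rate. We show
that every rate of this form which some method attains is attained by ours, and
that a rescaled version of the method is minimax among norm-bounded methods, up to
a constant, on all classes defined by tail bounds. In the last section we obtain
rates for compact operators with one fixed, slowly growing weight sequence.
\end{abstract}

\section{Introduction}\label{sec:1}

Let $A\neq0$ be a bounded linear operator from the real or complex space $\ell^1$
into a Banach space $Y$. We want to recover a solution $\xdag$ of
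\begin{equation}\label{eq:opeq}
Ax=y
\end{equation}
from data $y^\delta\in Y$ and a known noise level $\delta>0$, where
\begin{equation}\label{eq:noise}
\|y-y^\delta\|_Y\le\delta .
\end{equation}
Writing $\|\cdot\|$ for the norm of $\ell^1$, the method of
{\it $\ell^1$-regularization} consists in solving
\begin{equation}\label{eq:TIK}
\frac1p\|Ax-y^\delta\|_Y^p+\alpha\|x\|\to\min,\qquad x\in\ell^1 .
\end{equation}

Convergence rates for non-sparse $\xdag$ go back to Burger, Flemming and Hofmann
\cite{BFH}. Their range conditions were relaxed in \cite{FHeg,FHV}, and Flemming
and Gerth \cite{FG} showed that injectivity and weak$^*$-to-weak continuity are
enough. Gerth and Hofmann \cite[Theorem~5.5, Corollary~5.6]{GH} extended this to
injective weak$^*$-to-weak$^*$ continuous operators into the dual of a separable
space. For each $0<\mu<1$ they obtain constants $\gamma_n=\gamma_n(\mu)$ such that
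the {\it variational source condition}
\begin{equation}\label{eq:VI}
\beta\|x-\xdag\|\le\|x\|-\|\xdag\|+\varphi(\|Ax-A\xdag\|_Y),\qquad x\in\ell^1,
\end{equation}
holds with $\beta=\frac{1-\mu}{1+\mu}$ and
\begin{equation}\label{eq:phi}
\varphi(t)=2\inf_{n\in\N}\Big(\sum_{k>n}|\xdag_k|+\gamma_nt\Big).
\end{equation}
The error of \eqref{eq:TIK} is then $O(\varphi(\delta))$. Later work includes the
monograph \cite{Fbook}, and optimal rates and converse results for operators
satisfying two-sided estimates in a weighted $\ell^2$-norm \cite{MH}. Without
weak$^*$-to-weak continuity, Flemming and Hofmann \cite{FH25} recently showed that
\eqref{eq:TIK} can fail for Mazur-type operators.

We determine the full range of validity of the rate \eqref{eq:phi}. It is governed
by one number $\mu(A)\in[0,\infty]$, which is zero for the operators of
\cite{FG,GH}. Condition \eqref{eq:VI} holds at all $\xdag$ with a common $\beta$
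exactly if $\mu(A)<1$. To pass this threshold the penalty has to be changed, and
we replace $\|x\|$ by
\begin{equation}\label{eq:twolevel}
\Omega_n(x)=\sum_{k\le n}|x_k|+\nu\sum_{k>n}|x_k|,\qquad\nu\ge1 .
\end{equation}
Both $\alpha$ and $n$ are chosen from the data, without knowledge of $\xdag$ or of
the $\gamma_n$. Our main result, Theorem~\ref{thm:main}, gives the rate
\eqref{eq:phi} with $\gamma_n=\gamma_n(\mu)$ for every $\mu<\nu$. The case $\nu=1$
contains the theorem of \cite{GH}. Taking $\nu>1$ covers all operators with
$\mu(A)<\infty$, and for the remaining ones no convergent method exists. It also
gives smaller constants $\gamma_n$ for the operators of \cite{FG,GH}, and so yields
rates which \eqref{eq:TIK} does not attain under any parameter choice.

Several ingredients come from elsewhere. The qualitative fact that $A^{-1}$ is
regularizable if and only if $\mathcal R(A^*)$ is norming is due to Vinokurov,
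Petunin and Plichko, see \cite{PP,VGP}. Two-level weights are used in compressed
sensing when an estimate of the support is given, and are known to succeed there in
cases where equal weights fail \cite{FMSY,MS}. For one fixed model, error bounds of
decoders are characterized by null space properties \cite{CDD,BDPPG}. Our choice of
$n$ uses pairwise comparisons as in Lepskii's principle \cite{Lep,MP}, but with
observed tails as thresholds in place of known stability bounds. Slowly growing
weights were used by Adcock \cite{Adc} to remove aliasing, for solutions of finite
weighted norm. The contribution here is a single method that attains \eqref{eq:phi}
whenever regularization is possible, its optimality, and a fixed-weight theorem
valid on all of $\ell^1$.

Section~\ref{sec:2} introduces $\mu(A)$ and the choice of $\alpha$.
Section~\ref{sec:3} explains the thresholds $\mu(A)<1$ and $\mu(A)<\infty$. The main
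theorem is proved in Section~\ref{sec:4} and its optimality in Section~\ref{sec:5}.
Fixed weights are the subject of Section~\ref{sec:6}.

\section{Preliminaries and parameter choice}\label{sec:2}

Let $B$ be the closed unit ball of $\ell^1$ and let $e^{(k)}$ be the unit vectors.
For $n\in\N_0$ let $P_n$ be the projection onto the first $n$ coordinates, with
$P_0=0$, and put
\[
Q_n:=I-P_n,\qquad t_n:=\|Q_n\xdag\| .
\]
Injectivity of $A$ is not assumed unless stated. The following property is a robust
null space property (cf.~\cite[Chapter~4]{FR}) in which $\mu\ge1$ is allowed.

\begin{property}[at level $\mu\ge0$]\label{property}
For each $n\in\N_0$ there is $\gamma_n\in[0,\infty)$ with
\begin{equation}\label{eq:NSP}
\|P_nh\|\le\mu\|Q_nh\|+\gamma_n\|Ah\|_Y\qquad\text{for all }h\in\ell^1 .
\end{equation}
\end{property}

Let $\gamma_n(\mu)$ be the smallest constant in \eqref{eq:NSP}, and
$\gamma_n(\mu)=\infty$ if there is none. It is non-decreasing in $n$ and
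non-increasing in $\mu$. We have $\gamma_0(\mu)=0$, and $h=e^{(1)}$ shows that
$\gamma_n(\mu)\ge1/\|A\|$ for $n\ge1$. We define
\[
\mu(A):=\inf\{\mu\ge0:\ \text{Property~\ref{property} holds at level }\mu\}
\in[0,\infty].
\]
Letting $n\to\infty$ in \eqref{eq:NSP} for $h$ with $Ah=0$, one sees that
$\mu(A)<\infty$ implies injectivity. By the next proposition, for $\mu<1$ the
$\gamma_n(\mu)$ are the best constants in \cite[Property~4.2]{GH}.

\begin{proposition}\label{pro:dual}
Inequality \eqref{eq:NSP} holds if and only if for each $\xi=P_n\xi$ with
$\|\xi\|_{\ell^\infty}\le1$ there is $\eta\in Y^*$ such that
\[
P_nA^*\eta=\xi,\qquad\|Q_nA^*\eta\|_{\ell^\infty}\le\mu,\qquad
\|\eta\|_{Y^*}\le\gamma_n .
\]
\end{proposition}

\begin{proof}
For sufficiency, choose $\xi$ with $\la\xi,h\ra=\|P_nh\|$ and use
$\xi=A^*\eta-Q_nA^*\eta$. Conversely, by \eqref{eq:NSP} the map
$(Ah,Q_nh)\mapsto\la\xi,h\ra$ is a well-defined linear functional on a subspace of
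$Y\times\ell^1$, dominated by the seminorm $\gamma_n\|y\|_Y+\mu\|z\|$. A Hahn--Banach
extension is a pair $(\eta,\zeta)$ with $\|\eta\|_{Y^*}\le\gamma_n$,
$\|\zeta\|_{\ell^\infty}\le\mu$ and $\xi=A^*\eta+Q_n\zeta$.
\end{proof}

We fix $p\ge1$, $\tau>1$, $0<q<1$ and $\alpha_0>0$ for the whole paper and put
\[
\sigma:=\frac{\tau^p-1}{3},\qquad\tau_0:=(1+\sigma)^{1/p},\qquad
c_*:=1+\frac{1+2\sigma}{q\sigma}.
\]
Consider a penalty $\Omega(x)=\sum_kw_k|x_k|\in[0,\infty]$ with weights $w_k\ge1$,
and the functional $T_\alpha(x)=\frac1p\|Ax-y^\delta\|_Y^p+\alpha\Omega(x)$.
Minimizers need not exist in our generality. For each $\alpha>0$ we therefore select
any $\xad$ with
\begin{equation}\label{eq:near}
T_\alpha(\xad)\le\inf T_\alpha+\frac{\sigma\delta^p}{p},
\end{equation}
and write $\rho_\alpha:=\|A\xad-y^\delta\|_Y$. Exact minimizers are admissible
whenever they exist.

\begin{definition}\label{def:sdp}
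The discrepancy solution for $\Omega$ is $\bar x:=0$ if
$\|y^\delta\|_Y\le\tau\delta$. Otherwise it is $\bar x:=\xad$, where
$\alpha\in\{q^j\alpha_0:j\in\mathbb Z\}$ satisfies the sequential discrepancy
principle $\rho_\alpha\le\tau\delta<\rho_{\alpha/q}$.
\end{definition}

Such an $\alpha$ exists. Comparison with $0$ in \eqref{eq:near} gives $\xad\to0$ as
$\alpha\to\infty$, so $\rho_\alpha>\tau\delta$ for large $\alpha$. Comparison with a
finitely supported $z$ satisfying $\|Az-y^\delta\|_Y\le\tau_0\delta$ gives
$\rho_\alpha^p\le(1+2\sigma)\delta^p+p\alpha\Omega(z)\le\tau^p\delta^p$ for small
$\alpha$. In both cases of the definition we have
$\|A\bar x-y^\delta\|_Y\le\tau\delta$.

The next lemma adapts the argument of Hofmann and Math\'e \cite{HM} to inexact
minimizers and to a comparison element $z$ that may differ from $\xdag$.

\begin{lemma}\label{lem:sdp}
Let $\Omega(z)<\infty$ and $\|Az-y^\delta\|_Y\le\tau_0\delta$. Suppose that
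$F:\ell^1\to[0,\infty)$ and $a,b\ge0$ satisfy
\[
F(x)\le\Omega(x)-\Omega(z)+a+b\|Ax-A\xdag\|_Y\qquad\text{for all }x\in\ell^1 .
\]
Then $F(\bar x)\le c_*\big(a+(\tau+1)b\delta\big)$. Moreover, if $\psi>0$,
$\psi\ge a+b\delta$ and $\alpha=\delta^p/\psi$, then $F(\xad)\le2(1+\sigma)\psi$.
\end{lemma}

\begin{proof}
Comparison with $z$ in \eqref{eq:near} and the hypothesis give, for all $\alpha>0$,
\begin{equation}\label{eq:basic}
\frac{\rho_\alpha^p}{p}+\alpha F(\xad)\le\frac{(1+2\sigma)\delta^p}{p}
+\alpha\big(a+b(\rho_\alpha+\delta)\big).
\end{equation}
Put $D:=a+(\tau+1)b\delta$. If $\|y^\delta\|_Y\le\tau\delta$, the hypothesis gives
$F(0)\le D$. Otherwise write $\rho_{\alpha/q}=s\tau\delta$ with $s>1$. Since
$s^p\tau^p-1-2\sigma\ge s\sigma$, inequality \eqref{eq:basic} at $\alpha/q$ yields
$s\sigma\delta^p/p\le(\alpha/q)sD$. Thus $\delta^p/(p\alpha)\le D/(q\sigma)$, and
\eqref{eq:basic} at $\alpha$ gives $F(\bar x)\le c_*D$.

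For $\alpha=\delta^p/\psi$, the last term of \eqref{eq:basic} is at most
$\delta^p+\delta^{p-1}\rho_\alpha\le(2-\frac1p)\delta^p+\frac1p\rho_\alpha^p$ by
Young's inequality. Hence $\alpha F(\xad)\le2(1+\sigma)\delta^p$.
\end{proof}

\section{Regularizability and conditional stability}\label{sec:3}

Estimate \eqref{eq:NSP} expresses stability for elements with small tails. It fails
when tails can imitate the data of a finitely supported element.

\begin{lemma}\label{lem:alias}
If $0<\mu<\mu(A)$, then there are $n\in\N$, an element $v=P_nv$ with $\|v\|=\mu$, and
elements $z^{(i)}=Q_nz^{(i)}\in B$ such that $Az^{(i)}\to Av$ in $Y$.
\end{lemma}

\begin{proof}
Take $n$ with $\gamma_n(\mu)=\infty$ and elements $h^{(i)}$, $i\in\N$, with
\[
\mu=\|P_nh^{(i)}\|>\mu\|Q_nh^{(i)}\|+i\|Ah^{(i)}\|_Y .
\]
Along a subsequence, $P_nh^{(i)}$ converges to some $v$. Put $z^{(i)}:=-Q_nh^{(i)}$.
\end{proof}

\begin{proposition}\label{pro:mu}
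The set $\tilde B:=\{x\in\ell^1:Ax\in\overline{A(B)}\}$ satisfies
\begin{equation}\label{eq:char}
\sup_{x\in\tilde B}\|x\|=\max\{1,\mu(A)\}.
\end{equation}
If $A$ is injective, then the following assertions hold.
\begin{itemize}
\item[(i)] If $A$ is weak$^*$-to-weak or weak$^*$-to-weak$^*$ continuous on
$\ell^1=(c_0)^*$, then $\mu(A)=0$.
\item[(ii)] If $A(D)$ is closed for some set $D$ with
$B\subseteq D\subseteq\lambda B$, then $\mu(A)\le\lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
The inequality $\ge$ in \eqref{eq:char} follows from $B\subseteq\tilde B$ and
Lemma~\ref{lem:alias}. For the converse let $\mu>\max\{1,\mu(A)\}$, $z^{(i)}\in B$
and $Az^{(i)}\to Ax$. By \eqref{eq:NSP} with $h=x-z^{(i)}$,
\[
\|P_nx\|\le\|P_nz^{(i)}\|+\mu\|Q_nz^{(i)}\|+\mu\|Q_nx\|
+\gamma_n(\mu)\|Ax-Az^{(i)}\|_Y .
\]
Letting $i\to\infty$ and then $n\to\infty$ gives $\|x\|\le\mu$.

In (i), suppose $\mu(A)>0$ and apply Lemma~\ref{lem:alias}. A subsequence of
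$z^{(i)}$ converges weakly$^*$ to some $z=Q_nz$, and $Az=Av$. Then $z=v$, which forces
$v=0$, a contradiction. In (ii), injectivity gives $\tilde B\subseteq D$.
\end{proof}

Item (i) is the result of \cite{FG,GH}. Item (ii) applies whenever $A$ is continuous
from the weak$^*$ topology of {\it any} isomorphic predual of $\ell^1$ to {\it any}
Hausdorff topology on $Y$ weaker than the norm topology; take for $D$ a multiple of
the dual unit ball. By the bipolar theorem, \eqref{eq:char} is the reciprocal of
Dixmier's characteristic \cite{Dix} of $\mathcal R(A^*)$. So $\mu(A)<\infty$ means
that $\mathcal R(A^*)$ is norming.

\begin{definition}
A method is any family $R=\{R_\delta\}_{\delta>0}$ of maps $R_\delta:Y\to\ell^1$. Its
error at $x$ is
\[
E(R,x,\delta):=\sup\{\|R_\delta(y^\delta)-x\|:\ \|Ax-y^\delta\|_Y\le\delta\},
\]
and it converges at $x$ if $E(R,x,\delta)\to0$ as $\delta\to0$.
\end{definition}

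The next proposition is a category version of the necessity part of the
regularizability criterion in \cite{PP,VGP}. We include a direct proof.

\begin{proposition}\label{pro:meagre}
If $\mu(A)=\infty$, then every method converges only on a meagre subset of $\ell^1$.
\end{proposition}

\begin{proof}
Suppose that the set $G$ on which $R$ converges is not meagre. Then there is an open
ball, with centre $x_0$ and radius $3\varepsilon$, in every non-empty open subset of
which $G$ is not meagre. Indeed, otherwise countably many open sets in which $G$ is
meagre would have a dense union. The sets
\[
G_j:=\{x:\ \|x-x_0\|<\varepsilon,\ E(R,x,\delta)\le\varepsilon
\text{ for all }\delta\le1/j\}
\]
have a non-meagre union, so the closure of some $G_j$ contains an open ball $V$.

The set $\{x:Ax\in\overline{A(V)}\}$ is convex, contains $V$, and is unbounded by
\eqref{eq:char}. Its interior has the same three properties, and therefore meets the
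open shell $2\varepsilon<\|x-x_0\|<3\varepsilon$. Pick $x\in G$ in the intersection.
For each $\delta\le1/j$ there is $z\in G_j$ with $\|Az-Ax\|_Y\le\delta$, whence
$\|R_\delta(Ax)-x_0\|\le2\varepsilon$. Letting $\delta\to0$ gives the contradiction
$\|x-x_0\|\le2\varepsilon$.
\end{proof}

The unweighted variational source condition stops at a lower threshold.

\begin{proposition}\label{pro:plain}
Let $0<\beta\le1$. Suppose that \eqref{eq:VI} holds at every finitely supported
$\xdag$, with some $\varphi$ that depends on $\xdag$ and tends to zero at zero. Then
$\mu(A)\le\frac{1-\beta}{1+\beta}$.
\end{proposition}

\begin{proof}
Let $0<\mu<\mu(A)$ and insert $\xdag=v$ and $x=z^{(i)}$ from Lemma~\ref{lem:alias}.
This gives $\beta(\mu+\|z^{(i)}\|)\le\|z^{(i)}\|-\mu+o(1)$, hence
$(1+\beta)\mu\le1-\beta$.
\end{proof}

\begin{example}\label{ex:infty}
Let $Y=\ell^2$. For odd $j$ put $Ae^{(j)}=j^{-2}e^{(j)}$, and for $k=2^ij$ with
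$i\ge1$ put $Ae^{(k)}=k^{-2}e^{(k)}+j^{-1}e^{(j)}$. This operator is compact and
injective. Since $Ae^{(2^ij)}\to A(je^{(j)})$ as $i\to\infty$, we have
$\mu(A)=\infty$. Thus injectivity alone does not make regularization possible.
\end{example}

\begin{example}\label{ex:steps}
Let $s_1,s_2,\ldots$ be the dyadic points
$\frac12,\frac14,\frac34,\frac18,\frac38,\ldots$, let $Y=L^1(0,1)$, which has no
predual, and let
\[
[Ax](s):=\sum_{k:\,s_k<s}x_k .
\]
The task is to recover the jumps of a function from noisy values. We claim that
\begin{equation}\label{eq:steps}
\mu(A)=1,\qquad n\le\gamma_n(\mu)\le4n\quad\text{for all }\mu\ge1 .
\end{equation}
Let $n=2^J-1$ and $h\in\ell^1$. Let $f$ be piecewise linear on the grid of width
$2^{-J}$, with $f(0)=f(1)=0$, $|f|\le1$ and $f(s_k)h_k=|h_k|$ for $k\le n$. From
\[
\sum_{k=1}^\infty f(s_k)h_k=-\int_0^1f'(s)[Ah](s)\,ds,\qquad|f'|\le2^{J+1},
\]
we get $\gamma_n(1)\le2^{J+1}$. Monotonicity in $n$ gives the upper bound. For the
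lower bound take $h=P_nh$ with entries $\pm1$ that alternate in the order of the
points $s_k$, so that $|Ah|\le1$. Finally, $h=e^{(1)}-e^{(j)}$ with $s_j\to s_1$ shows
that $\gamma_1(\mu)=\infty$ for $\mu<1$.

Here \eqref{eq:TIK} fails even for $\xdag=e^{(k)}$. Take $y^\delta=Ae^{(j)}$ with
$0<|s_j-s_k|\le\delta$. For $x\in\ell^1$ put $\theta=\min\{1,\|x\|\}$. As
$|Ax|\le\|x\|$, we have $|Ax-y^\delta|\ge|\theta y^\delta-y^\delta|$ pointwise, with
equality almost everywhere only for $x=\theta e^{(j)}$. Hence, for every $\alpha$, all
minimizers are multiples of $e^{(j)}$ and have error at least $1$.

Nor can the penalty in \eqref{eq:VI} be replaced by a fixed $\Omega\ge0$ with
$M:=\sup_k\Omega(e^{(k)})<\infty$, keeping a common $\beta>0$. Inserting
$\xdag=e^{(k)}$ and $x=e^{(j)}$ with $s_j\to s_k$ would give
$\Omega(e^{(k)})\le M-2\beta$ for every $k$.
\end{example}

\section{Convergence rates for two-level weights}\label{sec:4}

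Fix $\nu\ge1$ and put $L:=1+\nu$. For $n\in\N_0$ let $x^{(n)}$ be the discrepancy
solution for the penalty $\Omega_n(x)=\|P_nx\|+\nu\|Q_nx\|$ from
\eqref{eq:twolevel}. Among $x^{(0)},\ldots,x^{(n)}$ let $u^{(n)}$ be one that
minimizes $\|Q_n\cdot\|$, and put $r_n:=\|Q_nu^{(n)}\|$. The sequence $\{r_n\}$ is
non-increasing, and $r_n\le\|Q_nx^{(0)}\|\to0$. Hence the following rule stops after
finitely many steps.

\begin{definition}\label{def:rule}
Let $m\in\N_0$ be the first index such that
\begin{equation}\label{eq:stop}
L\|A\|\,r_m\le\delta\qquad\text{or}\qquad
\|u^{(m+1)}-u^{(l)}\|>3Lr_l\ \text{ for some }l\le m .
\end{equation}
The regularized solution is $\xhat:=u^{(m)}$. The resulting method, extended by zero
to data that satisfy \eqref{eq:noise} for no $y\in\mathcal R(A)$, is denoted by
$\hat R^\nu$.
\end{definition}

For $\nu=1$ all $\Omega_n$ agree. We then take all $x^{(n)}$ equal, so that
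$\hat R^1$ is \eqref{eq:TIK} with the sequential discrepancy principle.

The rule rests on the following observation. If two elements fit the data and differ
by much more than their tails, then by \eqref{eq:NSP} these tails are already smaller
than the unknown noise term $\gamma_n\delta$, up to a constant.

\begin{proposition}\label{pro:select}
Let $0\le\mu\le\nu$, $n\in\N_0$ and $\gamma_n=\gamma_n(\mu)<\infty$. Then
\[
\|\xhat-\xdag\|\le L(4r_n+t_n)+(3\tau+1)\gamma_n\delta .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:NSP},
\begin{equation}\label{eq:full}
\|h\|\le L\|Q_nh\|+\gamma_n\|Ah\|_Y\qquad\text{for all }h\in\ell^1 .
\end{equation}
Every $u^{(j)}$ has residual at most $\tau\delta$, and so
\begin{equation}\label{eq:each}
\|u^{(j)}-\xdag\|\le L\big(\|Q_nu^{(j)}\|+t_n\big)+(\tau+1)\gamma_n\delta .
\end{equation}

First let $n\le m$. Then $\|u^{(m)}-u^{(n)}\|\le3Lr_n$. This is trivial for $n=m$, and
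for $n<m$ it holds because the rule did not stop at $m-1$. Together with
\eqref{eq:each} for $j=n$, this proves the assertion.

Now let $n>m$. We show that $Lr_m\le2\tau\gamma_n\delta$. If the first condition in
\eqref{eq:stop} holds, this follows from $\gamma_n\ge1/\|A\|$. If the second holds, we
use $\|Q_nu^{(m+1)}\|\le r_{m+1}\le r_l$ and $\|Q_nu^{(l)}\|\le r_l$ in
\eqref{eq:full} to obtain
\[
3Lr_l<\|u^{(m+1)}-u^{(l)}\|\le2Lr_l+2\tau\gamma_n\delta .
\]
Thus $Lr_m\le Lr_l<2\tau\gamma_n\delta$. Since $\|Q_nu^{(m)}\|\le r_m$, the assertion
follows from \eqref{eq:each} for $j=m$.
\end{proof}

We can now state the main result. Put $C_*:=13c_*(\tau+1)$, a constant that depends
only on $p$, $\tau$ and $q$.

\begin{theorem}\label{thm:main}
Let $A:\ell^1\to Y$ be a non-zero bounded linear operator into a Banach space, let
$\xdag\in\ell^1$, $\nu\ge1$ and $0\le\mu<\nu$.
\begin{itemize}
\item[(a)] Put $\beta=\frac{\nu-\mu}{1+\mu}$. If $\gamma_n(\mu)<\infty$, then for all
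$x\in\ell^1$
\[
\beta\|x-\xdag\|\le\Omega_n(x)-\Omega_n(\xdag)+2\nu t_n
+(1+\beta)\gamma_n(\mu)\|Ax-A\xdag\|_Y .
\]
\item[(b)] For all $\delta>0$ and all data with $\|A\xdag-y^\delta\|_Y\le\delta$,
\begin{equation}\label{eq:main}
\|\xhat-\xdag\|\le\frac{C_*\nu}{\nu-\mu}\,
\inf_{n\in\N_0}\Big(\nu\sum_{k>n}|\xdag_k|+\gamma_n(\mu)\,\delta\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Fix $n$ with $\gamma_n=\gamma_n(\mu)<\infty$ and put $h=x-\xdag$. The triangle
inequality, used as in \cite{FHV,GH}, gives
\begin{equation}\label{eq:split}
\nu\|Q_nh\|-\|P_nh\|\le\Omega_n(x)-\Omega_n(\xdag)+2\nu t_n .
\end{equation}
Since $\nu-\beta=\mu(1+\beta)$, we have
\[
\beta\|h\|=\nu\|Q_nh\|-\|P_nh\|+(1+\beta)\big(\|P_nh\|-\mu\|Q_nh\|\big).
\]
Now (a) follows from \eqref{eq:split} and \eqref{eq:NSP}.

The same two inequalities also give
\[
(\nu-\mu)\|Q_nh\|\le\Omega_n(x)-\Omega_n(\xdag)+2\nu t_n+\gamma_n\|Ah\|_Y .
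\]
We apply Lemma~\ref{lem:sdp} with $z=\xdag$ and $F(x)=(\nu-\mu)\|Q_n(x-\xdag)\|$.
With $H:=\nu t_n+\gamma_n\delta$ and $2\le\tau+1$, this yields
\[
r_n\le\|Q_nx^{(n)}\|\le t_n+\frac{c_*(\tau+1)}{\nu-\mu}\,H .
\]
By Proposition~\ref{pro:select} and $L\le2\nu$,
\[
\|\xhat-\xdag\|\le10\nu t_n+(3\tau+1)\gamma_n\delta
+\frac{8c_*(\tau+1)\nu}{\nu-\mu}\,H .
\]
The first two terms together are at most $5(\tau+1)H$. As $c_*\ge1$ and
$\nu/(\nu-\mu)\ge1$, the error is at most $C_*\nu H/(\nu-\mu)$. The element $\xhat$
does not depend on $n$, so we may take the infimum.
\end{proof}

For $\nu=1$, the infimum over $n$ in (a) gives \eqref{eq:VI} and \eqref{eq:phi}
whenever $\mu(A)<\mu<1$. By Proposition~\ref{pro:mu}~(i) this includes the theorem of
\cite{GH}, and by Proposition~\ref{pro:plain} the condition $\mu(A)<1$ is necessary
for it. An a priori choice works as well. For $n\ge1$ with $\gamma_n(\mu)<\infty$ put
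$\psi=2\nu(t_n+\gamma_n(\mu)\delta)$. By (a) and Lemma~\ref{lem:sdp}, the penalty
$\Omega_n$ with $\alpha=\delta^p/\psi$ gives an error of at most
$2(1+\sigma)\psi/\beta$.

\begin{corollary}\label{cor:main}
The following assertions are equivalent.
\begin{itemize}
\item[(i)] Some method converges on a non-meagre subset of $\ell^1$.
\item[(ii)] $\mu(A)<\infty$.
\item[(iii)] For some $\nu\ge1$ the method $\hat R^\nu$ converges at every
$\xdag\in\ell^1$.
\end{itemize}
In this case, whenever $\nu\ge1$ and $\mu(A)<\mu<\nu$, every $\xdag\in\ell^1$ satisfies
\[
\|\xhat-\xdag\|=O(\varphi(\delta))\quad\text{as}\quad\delta\to0,
\]
with $\varphi$ from \eqref{eq:phi} and $\gamma_n=\gamma_n(\mu)$.
\end{corollary}

\begin{proof}
Proposition~\ref{pro:meagre} gives (i)$\Rightarrow$(ii). Under (ii) the rate follows
from \eqref{eq:main}, and $\varphi(\delta)\to0$ because all $\gamma_n(\mu)$ are finite
and $t_n\to0$. This proves (iii), which implies (i) by Baire's theorem.
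\end{proof}

In particular, every $\nu>1$ works if $A$ is injective and $A(B)$ is closed.

The bounds of \cite{FHV} for general index sets are kept when $\nu$ is close to $1$.
Let $P_M$ be the projection onto the coordinates in $M\subset\N$, let $Q_M=I-P_M$, and
suppose that $\|P_Mh\|\le\mu\|Q_Mh\|+\gamma_M\|Ah\|_Y$ for all $h$, where $\mu\nu<1$.
All weights lie in $[1,\nu]$, so for every $n$ and $h=x-\xdag$
\[
(1-\mu\nu)\|Q_Mh\|\le\Omega_n(x)-\Omega_n(\xdag)+2\nu\|Q_M\xdag\|
+\nu\gamma_M\|Ah\|_Y .
\]
By Lemma~\ref{lem:sdp}, every $x^{(n)}$, and hence $\xhat$, has an error of at most
$C(\|Q_M\xdag\|+\gamma_M\delta)$, with $C$ independent of $M$.

\begin{example}
Let $t_n=O(n^{-a})$ with $a>0$, and let $\nu>1$. In Example~\ref{ex:steps}, the
theorem and \eqref{eq:steps} give the rate $O(\delta^{a/(a+1)})$. Next consider
$A:\ell^1\to\ell^2$ with $[Ax]_1=\sum_lx_l$ and $[Ax]_k=x_k$ for $k\ge2$, which
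\cite[Example~5.8]{GH} presents as lying outside the theory. Here
$\|P_nh\|\le\|Q_nh\|+2\sum_{k\le n}|[Ah]_k|$. So $\gamma_n(1)\le2\sqrt n$, and the rate
is $O(\delta^{2a/(2a+1)})$.
\end{example}

The next example shows the gain for operators that are covered by \cite{FG,GH}.

\begin{example}\label{ex:gain}
Let $1<\lambda<\nu$, $Y=\ell^1$, and
\[
[Ax]_j=\frac{x_j+\lambda x_{2^j}}{j}\quad(j\text{ odd}),\qquad
[Ax]_k=\frac{x_k}{k}\quad(k\text{ even}).
\]
The operator is injective, and $Ae^{(k)}\to0$ in norm. Hence it is compact and
weak$^*$-to-weak continuous. We have
\[
\|P_nh\|\le n\|Ah\|_Y+\lambda\sum_{j\le n,\ j\text{ odd}}|h_{2^j}|
\le(1+\lambda)n\|Ah\|_Y+\lambda\|Q_nh\| ,
\]
so $\gamma_n(\lambda)\le(1+\lambda)n$. Let $\xdag_j=j^{-1-a}$ for odd $j$, with $a>0$,
and $\xdag_k=0$ for even $k$. Theorem~\ref{thm:main} gives
\[
\|\xhat-\xdag\|=O(\delta^{a/(a+1)}).
\]
Now let $n=\lceil\log_2(1/\delta)\rceil$ and
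$z=P_n\xdag+\lambda^{-1}\sum_{j>n}\xdag_je^{(2^j)}$. Then
$\|Az-A\xdag\|_Y\le2^{-n}\le\delta$. For the data $y^\delta=Az$, every minimizer of
\eqref{eq:TIK} has norm at most $\|z\|=\|\xdag\|-(1-1/\lambda)t_n$. Whatever $\alpha$
is chosen, its error is therefore at least $(1-1/\lambda)t_n$, which is of the order
$(\log(1/\delta))^{-a}$.
\end{example}

\section{Converse results and optimality}\label{sec:5}

We first show that no method at all attains a better rate of the form
\eqref{eq:phi}. Both proofs in this section split an element $h$ into two parts with
almost the same data, as in \cite{CDD,BDPPG}.

\begin{theorem}\label{thm:converse}
Let $\{g_n\}_{n\in\N}$ be positive numbers and
$\psi_x(\delta):=\inf_{n\in\N}(\|Q_nx\|+g_n\delta)$. The following assertions are
equivalent.
\begin{itemize}
\item[(i)] Some method $R$ satisfies $E(R,x,\delta)=O(\psi_x(\delta))$ as $\delta\to0$
for each $x$ in a non-meagre set, with constants that may depend on $x$.
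\item[(ii)] $\sup_{n\in\N}\gamma_n(\mu)/g_n<\infty$ for some $\mu\ge0$.
\item[(iii)] For each sufficiently large $\nu$ there is $C$ such that
$E(\hat R^\nu,x,\delta)\le C\psi_x(\delta)$ for all $x\in\ell^1$ and all $\delta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is
clear. Assume (i). Let $G_j$ be the set of all $x$ such that
\[
\|R_\delta(y^\delta)-x\|\le j\,\psi_x(\delta)\qquad\text{whenever}\quad
\|Ax-y^\delta\|_Y<\delta\le1/j .
\]
The function $x\mapsto\psi_x(\delta)$ is $1$-Lipschitz and the constraint on
$y^\delta$ is strict, so $G_j$ is closed. The union of the $G_j$ is not meagre. Hence
some $G_j$ contains a ball, whose centre $x_0$ we may choose with $Q_Nx_0=0$ for some
$N\in\N$.

Let $n\ge N$. Let $h$ be so small that $x=x_0+P_nh$ and $x'=x_0-Q_nh$ lie in this ball
and $\|Ah\|_Y<1/j$. For $\|Ah\|_Y<\delta\le1/j$, the data $Ax$ are admissible for both
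$x$ and $x'$. Therefore
\[
\|h\|=\|x-x'\|\le j\big(\psi_x(\delta)+\psi_{x'}(\delta)\big)
\le j\|Q_nh\|+2jg_n\delta .
\]
Let $\delta$ decrease to $\|Ah\|_Y$. By homogeneity the resulting inequality holds for
all $h$, so $\gamma_n(j)\le2jg_n$ for $n\ge N$. For the finitely many $n<N$ we have
$\gamma_n(j)\le\gamma_N(j)<\infty$. This proves (ii).
\end{proof}

There is also a non-asymptotic form of optimality. For a non-increasing null sequence
$\varepsilon=\{\varepsilon_n\}_{n\in\N_0}$ we consider the {\it tail class}
\[
\mathcal M_\varepsilon:=\{x\in\ell^1:\ \|Q_nx\|\le\varepsilon_n\text{ for all }n\in\N_0\}
\]
and put $E(R,\mathcal M_\varepsilon,\delta):=\sup_{x\in\mathcal M_\varepsilon}E(R,x,\delta)$.
For $\kappa\ge1$ we call a method {\it $\kappa$-bounded} if
$\|R_\delta(Az)\|\le\kappa\|z\|$ for all $z$ and $\delta$. Exact minimization of
\eqref{eq:TIK} is $1$-bounded under every parameter choice, as comparison with $z$
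shows. Let $e_\kappa(\varepsilon,\delta)$ be the infimum of
$E(R,\mathcal M_\varepsilon,\delta)$ over all $\kappa$-bounded methods, which may
depend on $\varepsilon$.

Given $\kappa$, we define a method $\check R$ as follows. It shrinks
$\hat x_{2\kappa}^\delta$ radially, if necessary, into the ball $\kappa\varrho B$,
where $\varrho:=\inf\{\|z\|:\|Az-y^\delta\|_Y\le\delta\}$. This method is
$\kappa$-bounded and does not depend on $\varepsilon$.

\begin{theorem}\label{thm:minimax}
For every non-zero bounded linear $A:\ell^1\to Y$, every tail class, all $\delta>0$ and
all $\kappa\ge1$ we have
\begin{align}
e_\kappa(\varepsilon,\delta)&\ge\frac{\mu-\kappa}{2\mu}\,
\inf_{n\in\N_0}\big(\varepsilon_n+\gamma_n(\mu)\delta\big)&&(\mu>\kappa),\label{eq:low}\\
E(\hat R^\nu,\mathcal M_\varepsilon,\delta)&\le\frac{8C_*\nu^3}{(\nu-\kappa)^2}\,
e_\kappa(\varepsilon,\delta)&&(\nu>\kappa),\label{eq:dom}\\
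E(\check R,\mathcal M_\varepsilon,\delta)&\le(128C_*\kappa+2)\,
e_\kappa(\varepsilon,\delta).\label{eq:mm}
\end{align}
\end{theorem}

\begin{proof}
Let $\Phi$ be the infimum in \eqref{eq:low}. We may assume $\Phi>0$, and we take
$0<s<\Phi/2$. Let $n$ be the first index with $\varepsilon_n<s$. Since
$\varepsilon_0\ge\Phi$, we have $n\ge1$ and $\varepsilon_{n-1}\ge s$. Moreover
$\gamma_n(\mu)\delta\ge\Phi-\varepsilon_n>s$. So \eqref{eq:NSP} fails with the constant
$s/\delta$, and there is $h$ with
\[
s=\|P_nh\|>\mu\|Q_nh\|+\frac s\delta\|Ah\|_Y .
\]
Then $\xdag:=P_nh$ lies in $\mathcal M_\varepsilon$, and $y^\delta:=A(-Q_nh)$ satisfies
$\|A\xdag-y^\delta\|_Y<\delta$. A $\kappa$-bounded method returns an element of norm at
most $\kappa s/\mu$, so its error is at least $s(1-\kappa/\mu)$. Letting $s\to\Phi/2$
proves \eqref{eq:low}. Combining \eqref{eq:low} and \eqref{eq:main} for
$\mu=(\nu+\kappa)/2$ gives \eqref{eq:dom}.

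For \eqref{eq:mm} let $\xdag\in\mathcal M_\varepsilon$ and
$\hat x=\hat x_{2\kappa}^\delta$. The shrinkage moves $\hat x$ by
\[
(\|\hat x\|-\kappa\varrho)_+\le\|\hat x-\xdag\|+(\|\xdag\|-\kappa\varrho)_+ .
\]
If $\|Az-y^\delta\|_Y\le\delta$, then $A(z/2)$ are admissible data for
$\xdag/2\in\mathcal M_\varepsilon$. Hence
$\|\xdag\|-\kappa\|z\|\le2e_\kappa(\varepsilon,\delta)$, and so
$(\|\xdag\|-\kappa\varrho)_+\le2e_\kappa(\varepsilon,\delta)$. The error of $\check R$
is thus at most $2\|\hat x-\xdag\|+2e_\kappa(\varepsilon,\delta)$. It remains to use
\eqref{eq:dom} with $\nu=2\kappa$.
\end{proof}

Take $\kappa=1$ and $\nu>1$ in \eqref{eq:dom}. Up to a factor independent of $A$,
$\varepsilon$ and $\delta$, the method $\hat R^\nu$ is at least as good on every tail
class as \eqref{eq:TIK} with its best parameter choice. By Example~\ref{ex:gain} it can
be much better.

Some restriction on the competing methods is necessary in Theorem~\ref{thm:minimax}.
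Tail classes are compact, so for injective $A$ their unrestricted minimax errors tend
to zero. They also cover $\ell^1$. A method of minimax order on all of them would
therefore converge everywhere, which is impossible in Example~\ref{ex:infty}.

\section{Oversmoothing weights and further discussion}\label{sec:6}

Finally we ask whether one fixed penalty $\Omega(x)=\sum_kw_k|x_k|$ can replace the
family $\Omega_n$. In view of Example~\ref{ex:steps} we use unbounded weights. Then
$\Omega(\xdag)=\infty$ for some $\xdag\in\ell^1$, and the penalty is
{\it oversmoothing}. As is usual in that situation (cf.~\cite{MH}), we compare with an
auxiliary element. No two-sided estimate for $A$ is needed.

Let $A$ be compact and have Property~\ref{property} at level $\mu$, and write
$\gamma_n=\gamma_n(\mu)$. The set $\{Ae^{(k)}\}$ is totally bounded, so
\[
d_N:=\sup_{k\in\N}\,\min_{i\le N}\|Ae^{(k)}-Ae^{(i)}\|_Y
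\]
decreases to zero. We call weights $1\le w_1\le w_2\le\ldots$ with $w_k\to\infty$
{\it admissible} if there is $K\ge1$ such that
\begin{equation}\label{eq:adm}
\text{for each }n\in\N\text{ there is }N>n\text{ with }\quad
d_N\gamma_n\le1\quad\text{and}\quad w_N\le Kw_n .
\end{equation}
All sufficiently slowly diverging weights are admissible. To see this, choose
$1=n_0<n_1<\ldots$ with $d_{n_{j+1}}\gamma_{n_j}\le1$. If $w_{n_{j+1}}\le2w_{n_j}$ for
all $j$, then \eqref{eq:adm} holds with $K=4$, taking $N=n_{j+2}$ for
$n_j\le n<n_{j+1}$.

\begin{theorem}\label{thm:fixed}
Let $A$ be compact and have Property~\ref{property} at level $\mu$, and let the weights
be admissible. Put $\Lambda:=2(1+\mu)$ and $\bar n:=\max\{k:w_k<\Lambda w_n\}$. Then for
every $\xdag\in\ell^1$ and every $\delta>0$ the discrepancy solution for $\Omega$
satisfies
\[
\|\bar x-\xdag\|\le C\inf_{n\in\N}\Big(\sum_{k>n}|\xdag_k|+\gamma_{\bar n}\,\delta\Big),
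\]
where $C$ depends only on $p$, $\tau$, $q$, $\mu$ and $K$.
\end{theorem}

\begin{proof}
Note that $\bar n\ge n$ and $w_{\bar n+1}\ge\Lambda w_n$, and that $w_{n+1}\le Kw_n$ by
\eqref{eq:adm}. Put $\theta:=\tau_0-1>0$ and call $n$ good if
$t_n\le\theta\gamma_{\overline{n+1}}\,\delta$. All large $n$ are good. If $n$ is not
good and $m>n$ is the next good index, then
$\theta\gamma_{\bar m}\delta<t_{m-1}\le t_n$, and so
$t_m+\gamma_{\bar m}\delta\le(1+1/\theta)t_n$. Hence it suffices to bound the error by a
constant multiple of $t_n+\gamma_{\bar n}\delta$ for good $n$.

Let $n$ be good, and take $N$ from \eqref{eq:adm} for the index $\overline{n+1}$. Then
\[
d_Nt_n\le\theta\delta,\qquad w_N\le K\Lambda w_{n+1}\le K^2\Lambda w_n .
\]
For each $k$ choose $i(k)\le N$ with $\|Ae^{(k)}-Ae^{(i(k))}\|_Y\le d_N$. We move the
tail of $\xdag$ to these coordinates and set
\[
z:=P_n\xdag+\sum_{k>n}\xdag_k\,e^{(i(k))} .
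\]
This element satisfies $\|Az-y^\delta\|_Y\le\delta+d_Nt_n\le\tau_0\delta$ and
$\Omega(z)\le\Omega(P_n\xdag)+K^2\Lambda w_nt_n$.

For $x\in\ell^1$ and $h=x-\xdag$ we have
\begin{align*}
\Omega(x)&\ge\Omega(P_nx)+\Lambda w_n\|Q_{\bar n}x\|\\
&\ge\Omega(P_n\xdag)-w_n\|h\|+\Lambda w_n\big(\|Q_{\bar n}h\|-t_n\big).
\end{align*}
By \eqref{eq:NSP}, $\Lambda\|Q_{\bar n}h\|\ge2\|h\|-2\gamma_{\bar n}\|Ah\|_Y$. Together
these estimates give
\[
w_n\|h\|\le\Omega(x)-\Omega(z)+\Lambda(1+K^2)w_nt_n+2w_n\gamma_{\bar n}\|Ah\|_Y .
\]
Lemma~\ref{lem:sdp} with $F(x)=w_n\|x-\xdag\|$ now yields
\[
\|\bar x-\xdag\|\le c_*\big(\Lambda(1+K^2)t_n+2(\tau+1)\gamma_{\bar n}\delta\big).
\qedhere
\]
\end{proof}

Exact minimizers exist here, because the sublevel sets of $\Omega$ are compact in
$\ell^1$. Compactness of $A$ can be dropped if the residual is measured in a weaker
way.

\begin{corollary}
If $\mu(A)<\infty$, then there is a compact linear operator $S:Y\to\ell^2$ with
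$\|S\|\le1$ and $\mu(SA)<\infty$. Hence Theorem~\ref{thm:fixed} applies to the operator
$SA$ with data $Sy^\delta$.
\end{corollary}

\begin{proof}
Fix $\mu>\mu(A)$. Let $\Xi_n$ be the finite set of all $\xi=P_n\xi$ whose first $n$
entries lie in $\{\pm1\}$, or in $\{\pm1,\pm\mathrm i\}$ in the complex case. Then
$\|P_nh\|\le2\max_{\xi\in\Xi_n}|\la\xi,h\ra|$. Enumerate as $\eta_1,\eta_2,\ldots$ the
functionals that Proposition~\ref{pro:dual} provides for $\xi\in\Xi_n$, $n\in\N$, and
put $[Sy]_j:=2^{-j}\la\eta_j,y\ra/\|\eta_j\|_{Y^*}$. This operator is compact, and
$\|S\|\le1$. If $\eta_j$ belongs to $\xi\in\Xi_n$, then
\[
|\la\xi,h\ra|\le\mu\|Q_nh\|+2^j\|\eta_j\|_{Y^*}\|SAh\|_{\ell^2}.
\]
So $SA$ has Property~\ref{property} at level $2\mu$.
\end{proof}

\begin{example}
In Example~\ref{ex:steps} we have $d_N\le2/N$ and $\gamma_n(1)\le4n$. Taking $N=8n$
shows that $w_k=k^\omega$ is admissible for every $\omega>0$, and
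$\bar n\le4^{1/\omega}n$. Thus every positive exponent gives the rate
$O(\inf_n(t_n+n\delta))$ at every $\xdag\in\ell^1$. By \eqref{eq:steps} and
Theorem~\ref{thm:converse}, no method attains a better rate of this form. For
$\omega=0$ there is no convergence at any unit vector.
\end{example}

In general, the price of a fixed weight is the larger constant $\gamma_{\bar n}$ in
place of $\gamma_n$. We do not know whether a fixed weight can always attain the rate
of Theorem~\ref{thm:main} for compact operators.

\begin{thebibliography}{99}

\bibitem{Adc} B.~Adcock. Infinite-dimensional $\ell^1$ minimization and function
approximation from pointwise data. {\it Constr. Approx.} 45 (2017), 345--390.

\bibitem{BDPPG} A.~Bourrier, M.~E.~Davies, T.~Peleg, P.~P\'erez and R.~Gribonval.
Fundamental performance limits for ideal decoders in high-dimensional linear inverse
problems. {\it IEEE Trans. Inform. Theory} 60 (2014), 7928--7946.

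\bibitem{BFH} M.~Burger, J.~Flemming and B.~Hofmann. Convergence rates in
$\ell^1$-regularization if the sparsity assumption fails. {\it Inverse Problems} 29
(2013), 025013.

\bibitem{CDD} A.~Cohen, W.~Dahmen and R.~DeVore. Compressed sensing and best $k$-term
approximation. {\it J. Amer. Math. Soc.} 22 (2009), 211--231.

\bibitem{Dix} J.~Dixmier. Sur un th\'eor\`eme de Banach. {\it Duke Math. J.} 15 (1948),
1057--1071.

\bibitem{Fbook} J.~Flemming. {\it Variational Source Conditions, Quadratic Inverse
Problems, Sparsity Promoting Regularization}. Birkh\"auser, 2018.

\bibitem{FG} J.~Flemming and D.~Gerth. Injectivity and weak$^*$-to-weak continuity
suffice for convergence rates in $\ell^1$-regularization. {\it J. Inverse Ill-Posed
Probl.} 26 (2018), 85--94.

\bibitem{FHeg} J.~Flemming and M.~Hegland. Convergence rates in $\ell^1$-regularization
when the basis is not smooth enough. {\it Appl. Anal.} 94 (2015), 464--476.

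\bibitem{FH25} J.~Flemming and B.~Hofmann. New aspects of ill-posedness classification
in Banach spaces. arXiv:2511.06690, 2025.

\bibitem{FHV} J.~Flemming, B.~Hofmann and I.~Veseli\'c. A unified approach to
convergence rates for $\ell^1$-regularization and lacking sparsity. {\it J. Inverse
Ill-Posed Probl.} 24 (2016), 139--148.

\bibitem{FR} S.~Foucart and H.~Rauhut. {\it A Mathematical Introduction to Compressive
Sensing}. Birkh\"auser, 2013.

\bibitem{FMSY} M.~P.~Friedlander, H.~Mansour, R.~Saab and \"O.~Y{\i}lmaz. Recovering
compressively sampled signals using partial support information. {\it IEEE Trans.
Inform. Theory} 58 (2012), 1122--1134.

\bibitem{GH} D.~Gerth and B.~Hofmann. On $\ell^1$-regularization under continuity of
the forward operator in weaker topologies. arXiv:1711.08642, 2017.

\bibitem{HM} B.~Hofmann and P.~Math\'e. Parameter choice in Banach space regularization
under variational inequalities. {\it Inverse Problems} 28 (2012), 104006.

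\bibitem{Lep} O.~V.~Lepskii. On a problem of adaptive estimation in Gaussian white
noise. {\it Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{MS} H.~Mansour and R.~Saab. Recovery analysis for weighted
$\ell_1$-minimization using a null space property. arXiv:1412.1565, 2014.

\bibitem{MP} P.~Math\'e and S.~V.~Pereverzev. Geometry of linear ill-posed problems in
variable Hilbert scales. {\it Inverse Problems} 19 (2003), 789--803.

\bibitem{MH} P.~Miller and T.~Hohage. Maximal spaces for approximation rates in
$\ell^1$-regularization. {\it Numer. Math.} 149 (2021), 341--374.

\bibitem{PP} Yu.~I.~Petunin and A.~N.~Plichko. {\it The Theory of Characteristics of
Subspaces and Its Applications} (in Russian). Vishcha Shkola, Kiev, 1980.

\bibitem{VGP} V.~A.~Vinokurov, L.~V.~Gladun and A.~N.~Plichko. Norming subspaces of a
conjugate space and regularizability of inverse operators. {\it Soviet Math. (Iz. VUZ)}
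29:6 (1985), 1--10.

\end{thebibliography}

\end{document}
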